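# Meta-Learning from the Validation Curve: Limits of Bandit Task Schedulers

Claude

*Autonomous unpublished manuscript*

## Abstract

The bandit task scheduler BASS of Qi et al. comes with a regret bound of order $K^{-1/2}$ after $K$ iterations. That bound is stated for exact rewards and clean tasks, while the scheduler is run with estimated rewards on pools in which half of the tasks are noisy. We determine what any scheduler can achieve in the second situation.

We assume smooth, possibly non-convex meta-losses in unrestricted dimension, a fixed pool size, and training time (step size times iterations) $T\le1$. Each iteration yields one scalar reward, computed at the current meta-parameters from $V\le\sqrt K$ fresh validation tasks. Up to logarithms, the minimax regret against the best batch of each iteration is $T\min\{1,(T^2KV)^{-1/6}\}$ when at most half of the tasks are noisy, and $T\min\{1,(T^2KV)^{-1/10}\}$ when the pool distribution is arbitrary. Against the best schedule in hindsight, a term $T^2$ is added. For fixed $V$, the rate $K^{-1/2}$ against that schedule is attainable only for $T=O(K^{-1/2})$, where every schedule attains it. If two or more chosen tasks are scored on a common validation batch, this threshold becomes $T=O(K^{-1/4})$.

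## 1 Introduction

A task scheduler decides which candidate tasks a meta-learning algorithm trains on [1, 2]. BASS [1] treats this decision as a contextual bandit problem. Tasks are arms, and the reward of a chosen arm is the validation performance of the meta-model after an update on it. Theorem 5.2 of [1] bounds the gap to the best schedule in hindsight by $\widetilde O(K^{-1/2})$, plus terms that vanish for wide networks.

Two features of the method are absent from that theorem. The analysis uses exact rewards, whereas the algorithm averages over five validation tasks. The analysis also draws candidates from the target distribution, whereas the main experiments corrupt half of the meta-training tasks. It is natural to ask whether the guarantee extends to this setting, possibly with a better scheduler.

The obstacle is that the reward measures the accumulated effect of all past updates. The latest choice changes it by at most one step size, while the validation noise does not shrink with the step size. A scheduler with one reward per iteration must therefore learn from the *slope* of a noisy validation curve. Our contributions, for smooth meta-losses, fixed pool size and training time $T\le1$, are as follows:

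- **[Lower Bounds]** With one reward per iteration, fixed validation size and $T=1$, every scheduler has worst-case regret $\Omega(K^{-1/6})$ on half-noisy pools and $\Omega(K^{-1/10})$ on arbitrary pools. This holds even against the best batch of each iteration. The hard instances are sinusoid regression problems for MAML [3], whose dimension grows with $K$.

- **[Matching Scheduler]** For $V\le\sqrt K$, we match these bounds up to logarithms, including their dependence on $T$ and $V$. The result needs no convexity and is independent of the dimension. The scheduler is not claimed to be computationally efficient.

- **[Range of the $K^{-1/2}$ Rate]** For fixed $V$, we find exactly the training times at which the rate of [1] remains attainable on these two classes. We do so both for one reward per iteration and for several rewards on a common validation batch.

## 2 Related Works

**Task Scheduling and Data Selection.** Validation-driven schedulers include ATS [2] and BASS [1]. Bandit curricula use learning progress [4] or the slope of a learning curve [5] as the reward, and [6] gives a regret upper bound for a policy-improvement bandit. Among negative results, [7] proves that selecting a good subset of $n$ examples with $v$ validation examples can cost $\Omega(n/(n+v))$. That selector works offline and sees the validation data. The low gradient signal-to-noise ratio of one selection method is analyzed in [8], and [9] shows that greedy data reweighting can fail. We know of no published minimax rate for scheduling from the validation curve.

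**Bandits with Dynamics.** The closest model is the dynamical linear bandit [10], where actions drive a hidden linear system and an optimistic algorithm repeats each action over an epoch. Its regret bounds grow with the dimension and require spectral radius below one. Our updates never decay, our dynamics are non-linear, and our rates are dimension-free. The $n^{-3/2}$ accuracy of a slope measured over $n$ noisy observations is classical, for example in chemotaxis [11]. The advantage of two-point over one-point feedback is known from bandit convex optimization [12].

**Proof Techniques.** Bounding mutual information by prediction regret follows [13], and we use the forecaster of [14, 15]. Our upper bound combines penalized optimism [16] with a determinant argument in the style of [17, 18]. The additional step is a dyadic decomposition, as in the Rademacher–Menshov inequality, that handles task gradients changing along the trajectory. Proposition 5.4 adapts inverse-gap weighting [19] and gradient tracking [20].

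## 3 Problem Definition and Learning Objective

**Meta-training Process.** We identify a task $\tau$ with its meta-loss $\ell_\tau(\Theta)$, the query loss after inner-loop adaptation from $\Theta\in\mathbb R^d$. Write $g_\tau=-\nabla\ell_\tau$, and let $g_\Omega$ be its average over a batch $\Omega$. Start from $\Theta_0=0$. In iteration $k\in[K]$, the scheduler receives a fresh pool of $N$ i.i.d. tasks from a distribution $Q$. It chooses a batch $\Omega_k$ of $B$ tasks, $1\le B<N$, and

$$\Theta_k=\Theta_{k-1}[\Omega_k],\qquad \Theta[\Omega]:=\Theta+\eta\,g_\Omega(\Theta).$$

The training time is $T=\eta K$. A function is *$\beta$-regular* if, on the closed unit ball, its gradient has norm at most $\beta$ and is $\beta$-Lipschitz.

**Assumption 3.1.** *Every meta-loss is 1-regular with values in $[0,1]$ on the unit ball, and $0<T\le1$.*

This assumption is in force throughout, and it keeps all iterates in the ball. Constants $c,C,K_0>0$ depend only on $N$.

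**Task Distributions.** The reward function is $h(\Theta)=1-\mathbb E_{\tau\sim P}\ell_\tau(\Theta)$, where $P$ is the target distribution. We consider two classes of instances, each allowing every finite $d$:

- $\mathcal C_1$ (*noisy pools*): $P\le2Q$ as measures. Equivalently, $Q=\frac12P+\frac12Q'$ for some distribution $Q'$.
- $\mathcal C_2$ (*arbitrary pools*): $P$ and $Q$ are unrestricted.

**Evaluating Task Batches.** Each iteration draws $V\ge1$ fresh validation tasks from $P$. Let $\widetilde h_k$ be one minus their average meta-loss.

- Under *single feedback*, the scheduler observes $\widetilde r_k=\widetilde h_k(\Theta_k)$.
- Under *shared feedback*, it observes $\widetilde h_k(\Theta_{k-1}[\{\tau\}])$ for every $\tau\in\Omega_k$.

Single feedback estimates the batch reward in Eq. 4 of [1], and shared feedback is Eq. 8 of [1]. They coincide for $B=1$. The scheduler may randomize, store pool tasks, and evaluate them anywhere. It knows the class and the parameters $d,K,T,N,B,V$. It does not see $P$, $Q$, or the validation tasks themselves.

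**Learning Objective.** Let $\mathcal W$ be the set of final iterates reachable from the realized pools. We study

$$R(K)=\max_{\Theta\in\mathcal W}h(\Theta)-h(\Theta_K),\qquad S(K)=\sum_{k=1}^K\Big(\max_\Omega h(\Theta_{k-1}[\Omega])-h(\Theta_k)\Big).$$

Here $\Omega$ ranges over the batches of the current pool. The first quantity is the regret of [1]. The second is the usual contextual bandit regret. Both lie in $[0,2T]$ for every schedule.

If $f$ is $\beta$-regular, and $\Theta$ and $\Theta[\Omega]$ are within $\rho$ of $\bar\Theta$, with all three in the unit ball, then integration along the update gives

$$\big|f(\Theta[\Omega])-f(\Theta)-\eta\langle\nabla f(\bar\Theta),g_\Omega(\bar\Theta)\rangle\big|\le2\beta\eta\rho.\tag{1}$$

Take $\bar\Theta=0$ and $\rho=T$. After adding $h(\Theta_K)-h(0)$, each regret is within $2T^2$ of $\eta\sum_k\max_\Omega\langle\nabla h(0),g_\Omega(0)\rangle$. Hence

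$$|R(K)-S(K)|\le4T^2.\tag{2}$$

Our rates are expressed through

$$\Gamma=T^2KV,\qquad \varepsilon_q=\min\{1,\Gamma^{-1/(4q+2)}\},\qquad q\in\{1,2\}.$$

## 4 Proposed Constructions

### 4.1 Formulating Hard Tasks

The meta-model predicts $\sin(x+\langle v,\Theta\rangle)$ on input $(v,x)$, where $v$ is a unit vector. Task $(v,\phi)$ has the inputs $(v,0)$ and $(v,\pi/2)$, labeled $\sin(x+\phi)$, as both support and query set. One quarter of the sum of squared errors equals $\frac12(1-\cos\psi)$, where $\psi=\langle v,\Theta\rangle-\phi$.

An inner gradient step of size $\eta_1\ge0$ maps $\psi$ to $\mathcal I(\psi)=\psi-\frac{\eta_1}2\sin\psi$. Fix any number $J$ of inner steps with $J\eta_1\le1/4$. The meta-loss is

$$\ell_{(v,\phi)}(\Theta)=\Lambda(\langle v,\Theta\rangle-\phi),\qquad\Lambda(\psi)=\tfrac12\big(1-\cos\mathcal I^J(\psi)\big).$$

It satisfies Assumption 3.1 by **Lemma** B.1. Under $Q$, the vector $v=e_a$ is a uniform coordinate vector and $\phi$ is an independent uniform angle. We call $a$ the *type* of the task. The target depends on a hidden $u\in\{\pm1\}^d$:

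- **Noisy pools ($q=1$).** Under $P_u$, the type is uniform and $\phi$ has density $\frac1{2\pi}(1+\frac12u_a\sin\phi)$. Negating the labels turns $P_u$ into $P_{-u}$, and $Q=\frac12(P_u+P_{-u})$. Thus half of the tasks have flipped labels.
- **Arbitrary pools ($q=2$).** Under $P_u$, we have $v=u/\sqrt d$ and $\phi\sim\mathcal N(\pi/2,1/64)$.

**Design Intuition.** The partial derivatives of $h$ have size $d^{-1/q}$, so knowing $u$ is worth about $Td^{-1/q}$. Learning $u$ takes about $d$ slope measurements, each lasting $K/d$ iterations. Since the pools spread updates over all coordinates, the unpredictable change in $h$ during one measurement is about $Td^{-3/2-1/q}$. The averaged noise is $\sqrt{d/(KV)}$. These balance at $d^{4+2/q}=\Gamma$.

### 4.2 Scheduling with Optimistic Slopes

Set $M=\lfloor\varepsilon_q^{-q}\rfloor$ and $n=\lfloor K/(3M)\rfloor$. Epoch $j\in[M]$ has $3n$ iterations and starts after iteration $t_j=3n(j-1)$, at the *anchor* $\bar\Theta_j=\Theta_{t_j}$. The slope of a function $f$ in this epoch is

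$$L_j(f)=\frac1{\eta n^2}\sum_{k=t_j+n+1}^{t_j+2n}\big(f(\Theta_{k+n})-f(\Theta_k)\big).$$

Let $Y_j$ be the same expression with observed rewards in place of the values of $f$.

The possible reward functions are

$$\mathcal F_1=\{1-\mathbb E_Q[\omega(\tau)\ell_\tau]:0\le\omega\le2\},\qquad\mathcal F_2=\{f:f\text{ is 1-regular}\}.$$

On $\mathcal C_q$ we have $h\in\mathcal F_q$. The possible pairs of past slopes and current gradient form the compact convex set

$$Z_j=\big\{\big(L_{<j}(f),\nabla f(\bar\Theta_j)\big):f\in\mathcal F_q\big\},\qquad L_{<j}=(L_1,\dots,L_{j-1}).$$

The scheduler stores the first $n$ pools of each epoch. For $q=1$, it defines $\widehat Z_j$ by replacing $Q$ with the empirical distribution of the first task of each stored pool. For $q=2$, it sets $\widehat Z_j=Z_j$. Let $\widehat\Phi_j(w)$ be the average of $\max_\Omega\langle w,g_\Omega(\bar\Theta_j)\rangle$ over these pools.

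---

**Algorithm 1** Optimistic Slope Scheduler

For each epoch $j\in[M]$:

1. For $n$ iterations, follow rule $j-1$ (any batch if $j=1$) and store the pools.
2. Choose $(\widetilde y_j,\widetilde w_j)\in\arg\max_{(y,w)\in\widehat Z_j}\big\{\widehat\Phi_j(w)-\|y-Y_{<j}\|_2\big\}$.
3. Define rule $j$: take the $B$ tasks with the highest scores $\langle\widetilde w_j,g_\tau(\bar\Theta_j)\rangle$, breaking ties by index.
4. Follow rule $j$ for $2n$ iterations and record $Y_j$.

In any remaining iterations, choose arbitrary batches.

---

## 5 Theoretical Analysis

**Theorem 5.1** (Lower Bound). *Let $q\in\{1,2\}$, $K\ge K_0$ and $V\le K^{1+1/q}$. For every scheduler with single feedback, an instance of Subsec. 4.1 in $\mathcal C_q$, of dimension at most $C\varepsilon_q^{-q}$, satisfies*

$$\mathbb E S(K)\ge cT\varepsilon_q\qquad\text{and}\qquad\mathbb E R(K)\ge cT\varepsilon_q.$$

*This holds even if the scheduler knows $Q$.*

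**Theorem 5.2** (Upper Bound). *Let $q\in\{1,2\}$, $K\ge9$ and $V\le\sqrt K$. With single feedback, on every instance in $\mathcal C_q$, Algorithm 1 satisfies*

$$\mathbb E S(K)\le CT\varepsilon_q\log^4K.$$

At $T=1$ and fixed $V$, the optimal exponents for $S(K)$ are therefore $1/6$ and $1/10$. Enlarging the validation batch helps slowly. By Theorem 5.1, reaching $\mathbb ES(K)=O(K^{-1/2})$ on $\mathcal C_1$ at $T=1$ with single feedback requires $\Omega(K^2)$ validation tasks *per iteration*.

The best schedule in hindsight can also exploit parts of $h$ that the scheduler has not yet reached. This adds a separate cost.

**Proposition 5.3.** *Let $K\ge K_0$. For either feedback model, every $V$ and every scheduler, a one-dimensional instance in $\mathcal C_1$ satisfies $\mathbb ER(K)\ge cT^2$.*

Together with Eq. 2, these results give the minimax value of the regret of [1]. For single feedback, $K\ge K_0$ and $V\le\sqrt K$,

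$$c\,(T\varepsilon_q+T^2)\le\inf_{\text{scheduler}}\ \sup_{\mathcal C_q}\ \mathbb ER(K)\le C\,(T\varepsilon_q\log^4K+T^2).$$

Shared feedback is stronger when $B\ge2$, because subtracting two rewards reduces the noise to the order of one step.

**Proposition 5.4.** *With shared feedback and $B\ge2$, there is a scheduler with $\mathbb ES(K)\le CTK^{-1/4}$ on $\mathcal C_2$, for every $V\ge1$.*

**Corollary 5.5.** *Fix $N,B,V$ and $q$, and let $T\le1$ depend on $K$. Worst-case regret $\mathbb ER(K)=O(K^{-1/2})$ on $\mathcal C_q$ is attainable*

1. *with single feedback, if and only if $T=O(K^{-1/2})$, in which case every schedule attains it;*
2. *with shared feedback and $B\ge2$, if and only if $T=O(K^{-1/4})$.*

**Proof.** Put $x=T\sqrt K$. Then $\sqrt K\,T\varepsilon_q\ge\min\{x,x^{2/3}V^{-1/6}\}$, which is bounded only if $x$ is bounded. Theorem 5.1 and $R(K)\le2T$ give the first claim. Propositions 5.3 and 5.4 and Eq. 2 give the second. $\square$

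The remaining proofs are in Appendix **Section** B.

## 6 Conclusion

For smooth meta-losses, fixed pool size, $T\le1$ and $V\le\sqrt K$, we determined up to logarithms how well tasks can be scheduled from one validation reward per iteration. With noisy pools and a fixed validation size, the $K^{-1/2}$ rate survives only where scheduling is unnecessary for it. Scoring two tasks on a common validation batch enlarges this range. The scheduler of Proposition 5.4 obtains this gain by fitting reward differences, whereas BASS fits the rewards themselves.

## References

[1] Y. Qi, Y. Ban, T. Wei, J. Zou, H. Yao, J. He. Meta-learning with neural bandit scheduler. NeurIPS, 2023.

[2] H. Yao et al. Meta-learning with an adaptive task scheduler. NeurIPS, 2021.

[3] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.

[4] A. Graves et al. Automated curriculum learning for neural networks. ICML, 2017.

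[5] T. Matiisen, A. Oliver, T. Cohen, J. Schulman. Teacher–student curriculum learning. IEEE TNNLS, 2020.

[6] Z. Gu et al. Actor-Curator: Co-adaptive curriculum learning via policy-improvement bandits for RL post-training. arXiv:2602.20532, 2026.

[7] A. M. Inane, M. Haghifam, G. K. Dziugaite, I. Mitliagkas. Towards faithful data selection: Statistical limits and scalable algorithms. arXiv:2610.30442, 2026.

[8] Z. Du, J. Zhao, B. A. Li. On the difficulty of learning a meta-network for training data selection. ICML, 2026.

[9] R. Das, N. Patel, M. Razaviyayn, V. Mirrokni. Less is more: Convergence benefits of fewer data weight updates over longer horizon. arXiv:2602.19510, 2026.

[10] M. Mussi, A. M. Metelli, M. Restelli. Dynamical linear bandits. ICML, 2023.

[11] H. Berg, E. Purcell. Physics of chemoreception. Biophysical Journal, 1977.

[12] A. Agarwal, O. Dekel, L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. COLT, 2010.

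[13] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. Annals of Statistics, 1999.

[14] V. Vovk. Competitive on-line statistics. International Statistical Review, 2001.

[15] K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning, 2001.

[16] Z. Liu et al. Maximize to explore: One objective function fusing estimation, planning, and exploration. NeurIPS, 2023.

[17] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[18] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[19] D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.

[20] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

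[21] A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.

## A Appendix: Limitation

Our lower bounds limit extensions of Theorem 5.2 of [1], but they do not contradict it. That theorem concerns wide fully-connected networks, exact rewards and $P=Q$. Our instances use other models and have $P\ne Q$.

We do not treat schedulers with access to validation gradients, or training times $T>1$. The logarithmic gap and the optimal dependence on $N$ remain open. Under shared feedback with $B\ge2$, which the main experiments of [1] use, we determine the threshold in Corollary 5.5 but not the minimax rate of $S(K)$.

## B Appendix: Theoretical Analysis

### B.1 Lower bound (Proof of Theorem 5.1)

Let $d=\lceil D\varepsilon_q^{-q}\rceil$, where $D\ge4$ will be chosen depending only on $N$. Since $\Gamma\le K^{2+1/q}$, we have $d\le2D\sqrt K\le K$ for $K\ge4D^2$. We write $\Theta(a)$ for coordinate $a$ of $\Theta$.

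**[Bounding the speed of every schedule]** Over any $n$ consecutive iterations, coordinate $a$ moves by at most $\eta$ times the number of pool tasks of type $a$. This number is binomial with parameters $(Nn,1/d)$. Therefore

$$\mathbb E\|\Theta_k-\Theta_l\|^2\le\eta^2N^2(n+n^2/d)\qquad\text{for }|k-l|\le n.\tag{3}$$

In particular, $\mathbb E\|\Theta_K\|^2\le2N^2T^2/d$. Let $n_a$ count type $a$ over all $K$ pools. Every point on a feasible update segment satisfies $|\Theta(a)|\le\eta n_a$ and $\|\Theta\|_1\le1$.

**[Reducing regret to a correlation]** For $q=1$, evenness of $\Lambda$, integration by parts and **Lemma** B.1 give

$$h(\Theta)=h(0)+\gamma\sum_au_a\sin\Theta(a),\qquad\gamma=\frac1{4\pi d}\int_{-\pi}^{\pi}\Lambda'(\psi)\sin\psi\,d\psi\ge\frac1{16d}.$$

For $q=2$, we have $h(\Theta)=H(\langle u,\Theta\rangle/\sqrt d)$, where $H(z)=1-\mathbb E\Lambda(z-\phi)$. Here $|H''|\le1$ and

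$$H'(0)=\mathbb E\Lambda'(\phi)\ge\tfrac14-\mathbb E|\phi-\pi/2|\ge\tfrac18.$$

In this case put $\gamma=H'(0)/\sqrt d$. In both cases, $\gamma\ge d^{-1/q}/16$ and

$$|\partial_ah(\Theta)-\gamma u_a|\le\gamma\big(|\Theta(a)|+8/\sqrt d\big)\qquad\text{if }\|\Theta\|_1\le1.$$

Let $a_{k,1},\dots,a_{k,N}$ be the types in pool $k$. Along any schedule, the increment of $h$ from any batch $\Omega$ of this pool is within $\gamma\eta\delta_k$ of $\gamma\eta\langle u,g_\Omega\rangle$, where

$$\delta_k=\frac8{\sqrt d}+\eta\sum_{i=1}^Nn_{a_{k,i}},\qquad\mathbb E\delta_k\le\frac8{\sqrt d}+\frac NK+\frac{N^2}d\le\frac{10N^2}{\sqrt d}.$$

At any point determined by the past, the scores $\xi_i=\langle u,g_{\tau_i}\rangle$ of the new pool are i.i.d. copies of $\Lambda'(U)$, with $U$ a uniform angle. They are symmetric, and $\mathbb E|\xi_i|\ge1/(2\pi)$. The mean of the top $B$ scores exceeds the overall mean by

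$$\frac1{NB}\sum_{i\text{ in top}}\ \sum_{j\text{ not in top}}(\xi_i-\xi_j)\ge\frac{|\xi_1-\xi_2|}{N^2}.\tag{4}$$

Thus $\nu=\mathbb E\max_\Omega\langle u,g_\Omega\rangle$ does not depend on the point, and $\nu\ge1/(2\pi N^2)$.

For $S(K)$, compare with the batch maximizing $\langle u,g_\Omega\rangle$ in each iteration. For $R(K)$, compare with the schedule that makes this choice along its own trajectory. For each fixed $u$, this yields

$$\min\{\mathbb ES(K),\mathbb ER(K)\}\ge\gamma\Big(T\nu-\mathbb E\langle u,\Theta_K\rangle-\frac{20N^2T}{\sqrt d}\Big).\tag{5}$$

**[Bounding the information]** Now draw $u$ uniformly. For each validation task in iteration $k$, we reveal a variable $O$ that determines its loss. The law $p_s$ of $O$ depends only on a scalar $s=\langle u,x_k\rangle\in[-\frac12,\frac12]$.

- For $q=1$, reduce $\phi-\Theta_k(a)$ modulo $2\pi$ to $[-\pi,\pi]$, and let $O$ be its absolute value. Averaging over $a$ gives the density $p_s(o)=(1+s\cos o)/\pi$ on $[0,\pi]$, with $x_k(a)=\sin\Theta_k(a)/(2d)$. Set $y=2\cos O$.
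- For $q=2$, let $O=\langle v,\Theta_k\rangle-\phi+\pi/2$. Then $p_s=\mathcal N(s,1/64)$, with $x_k=\Theta_k/\sqrt d$. Set $y=O$.

In both cases $\mathbb E_sy=s$ and $\mathbb E_sy^2\le4$. Also $\mathrm{KL}(p_s\|p_{s'})\le32(s-s')^2$ for $s,s'\in[-\frac12,\frac12]$, where for $q=1$ we bound KL by $\chi^2$. Finally, $x_0=0$ and

$$\|x_k-x_l\|\le d^{-1/q}\|\Theta_k-\Theta_l\|.\tag{6}$$

Let $\mathcal D$ consist of all pools, the scheduler's random seed, and the $KV$ revealed variables. The pools and the seed are independent of $u$. Given them, each $x_k$ is a function of earlier revealed variables.

Run the forecaster of **Lemma** B.2 on the $KV$ pairs $(x_k,y)$, and clip its predictions to obtain $\widehat s_t\in[-\frac12,\frac12]$. The chain rule, and the fact that a mixture minimizes average KL divergence, give

$$\mathrm{MI}(u;\mathcal D)\le\sum_t\mathbb E\,\mathrm{KL}(p_{s_t}\|p_{\widehat s_t})\le32\sum_t\mathbb E(s_t-\widehat s_t)^2.$$

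Take expectations in Lemma B.2, using the conditional moments of $y$. Clipping only reduces the error, so for every $\lambda>0$,

$$\mathrm{MI}(u;\mathcal D)\le32\lambda d+128\,\mathbb E\log\det\big(\mathbf I+\tfrac V\lambda XX^\top\big),\qquad X=[x_1,\dots,x_K].\tag{7}$$

**[Bounding the determinant]** Append copies of $x_K$ until the number of columns is a power of two $K^+<2K$. This cannot decrease the determinant. Hadamard's inequality, applied to $\mathbf I+\frac V\lambda X^\top X$ in the orthonormal Haar basis, bounds its logarithm by

$$\sum_f\log\big(1+\tfrac V\lambda\|Xf\|^2\big).$$

At level $l\ge0$ there are at most $2^{l+1}$ basis vectors, each with support length $n=K^+2^{-l}$. We count the constant vector at level zero. Each $Xf$ is $n^{-1/2}$ times a sum of at most $n$ differences $x_k-x_{k'}$ with $|k-k'|\le n$. By Eqs. 3 and 6,

$$V\,\mathbb E\|Xf\|^2\le Vd^{-2/q}\eta^2N^2(n^2+n^3/d)\le8N^2d^{-2/q}\Big(\frac\Gamma K4^{-l}+\frac\Gamma d8^{-l}\Big).$$

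The choice of $d$ gives $\Gamma\le(d/D)^{4+2/q}$. Since $K\ge\Gamma^{q/(2q+1)}$, it also gives $\Gamma/K\le(d/D)^{2+2/q}$. With $\zeta_l=2^{-l}d/D$, the last display is therefore at most $8N^2(\zeta_l^2+\zeta_l^3)$. By Jensen's inequality, the expected log-determinant is at most

$$\frac{2d}D\sum_{l\ge0}\frac1{\zeta_l}\log\Big(1+\frac{8N^2}\lambda(\zeta_l^2+\zeta_l^3)\Big)\le C_{N,\lambda}\frac dD.$$

Indeed, the summand is $O_{N,\lambda}(\zeta_l)$ for $\zeta_l\le1$ and $O_{N,\lambda}(\zeta_l^{-1/2})$ for $\zeta_l>1$, and the sequence $\zeta_l$ is geometric.

**[Assembling the results]** The coordinates of $u$ are independent, so Pinsker's inequality gives

$$\mathbb E\big\|\mathbb E[u\mid\mathcal D]\big\|^2\le2\sum_a\mathrm{MI}(u_a;\mathcal D)\le2\,\mathrm{MI}(u;\mathcal D).$$

Since $\Theta_K$ is a function of $\mathcal D$, Cauchy–Schwarz and Eq. 7 imply

$$\mathbb E\langle u,\Theta_K\rangle\le2NT\sqrt{32\lambda+128C_{N,\lambda}/D}.$$

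Choose $\lambda$ small and then $D$ large, both depending only on $N$, so that this bound and $20N^2T/\sqrt d$ are each at most $T\nu/4$. Some fixed $u$ has correlation at most the average. For this $u$, Eq. 5 bounds both regrets below by $\gamma T\nu/2\ge cT\varepsilon_q$. $\square$

### B.2 Upper bound (Proof of Theorem 5.2)

If $\Gamma<1$, the claim follows from $S(K)\le2T$. Otherwise,

$$M^{4+2/q}\le\Gamma\le K^{3/2}.$$

Hence $M^2\le K$, and $M^4\le K$ when $q=1$. Also $n\ge1$ and $n\ge K/(6M)$.

Condition on the history up to the choice of rule $j$, and take expectations over a fresh pool. Define

$$\Phi_j(w)=\mathbb E\max_\Omega\langle w,g_\Omega(\bar\Theta_j)\rangle,$$

and let $\mu_j$ be the mean of $g_\Omega(\bar\Theta_j)$ under rule $j$. Then $\Phi_j(\widetilde w_j)=\langle\widetilde w_j,\mu_j\rangle$. Put

$$w_j=\nabla h(\bar\Theta_j),\qquad\Delta_j=\Phi_j(w_j)-\langle w_j,\mu_j\rangle\ge0.$$

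Rule $j$ governs at most $3n$ iterations, whose candidate points lie within $4n\eta\le2/M$ of $\bar\Theta_j$. By Eq. 1, each has conditional expected regret at most $\eta(\Delta_j+8/M)$. At most $n+3M$ iterations follow no rule, and each costs at most $2\eta$. Thus

$$\mathbb ES(K)\le\frac TM\sum_{j=1}^M\mathbb E\Delta_j+\frac{16T}M.\tag{8}$$

**[Bounding four error terms]** By telescoping,

$$L_j(f)=\sum_k\alpha_k\frac{f(\Theta_k)-f(\Theta_{k-1})}\eta.$$

The weights $\alpha_k\in[0,1/n]$ are deterministic, sum to one, and are supported on the last $2n$ iterations of epoch $j$. For this epoch, let $I_1$ be the Hausdorff distance between $\widehat Z_j$ and $Z_j$, and set

$$I_2=\sup_{\|w\|\le2}|\widehat\Phi_j(w)-\Phi_j(w)|,\quad I_3=\|Y_{<j}-L_{<j}(h)\|,\quad I_4=\Big\|\sum_k\alpha_kg_{\Omega_k}(\bar\Theta_j)-\mu_j\Big\|.$$

Each has expectation at most $CM^{-1/q}$, for the following reasons.

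- For $q=2$, $I_1=0$. For $q=1$, put $\Psi(\tau)=(-L_{<j}(\ell_\tau),g_\tau(\bar\Theta_j))$, so $\|\Psi\|\le\sqrt M$. The support function of $Z_j$ is $v\mapsto2\mathbb E_Q\langle v,\Psi\rangle_+$, and that of $\widehat Z_j$ is its empirical version. The distance $I_1$ is their largest difference on the unit ball. The map $\Psi$ is fixed before the stored pools are drawn, so **Lemma** B.3 gives $\mathbb EI_1\le C\sqrt{M/n}\le C/M$.
- The same lemma gives $\mathbb EI_2\le C/\sqrt n$.
- Reward errors are martingale differences with conditional variance at most $1/(4V)$. Hence $\mathbb EI_3^2\le M/(2V\eta^2n^3)\le108M^4/\Gamma\le108M^{-2/q}$.
- Given rule $j$, the vectors averaged in $I_4$ are i.i.d. with mean $\mu_j$ and norm at most one. Hence $\mathbb EI_4\le1/\sqrt n$.

Eq. 1 also shows that, simultaneously for all 2-regular $b$,

$$|L_j(b)-\langle\nabla b(\bar\Theta_j),\mu_j\rangle|\le2I_4+8/M.\tag{9}$$

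**[Applying optimism]** The function $(y,w)\mapsto\Phi_j(w)-\|y-L_{<j}(h)\|$ is 2-Lipschitz. On $\widehat Z_j$ it differs from the algorithm's objective by at most $I_2+I_3$. Some point of $\widehat Z_j$ is within $I_1$ of $(L_{<j}(h),w_j)$, so

$$\langle\widetilde w_j,\mu_j\rangle-\|\widetilde y_j-L_{<j}(h)\|\ge\Phi_j(w_j)-2(I_1+I_2+I_3).$$

Choose $f\in\mathcal F_q$ whose point in $Z_j$ is within $I_1$ of $(\widetilde y_j,\widetilde w_j)$, and put $b=f-h$. This function is 2-regular for either $q$. For $q=1$, this is because $|\omega-dP/dQ|\le2$. Using Eq. 9,

$$\Delta_j\le L_j(b)-\|L_{<j}(b)\|+4I_1+2(I_2+I_3+I_4)+8/M.\tag{10}$$

**[Embedding the slopes]** Fix the realized trajectory. We construct vectors $z_1,\dots,z_M$ in a Hilbert space such that every $b\in\mathcal F_q-h$ has a representative $\widehat b$ with

$$\|\widehat b\|\le3,\qquad L_i(b)=\langle\widehat b,z_i\rangle\quad\text{for all }i.$$

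Cauchy–Schwarz then gives

$$L_j(b)-\|L_{<j}(b)\|\le3r_j,\qquad r_j:=\min_{\|x\|_2\le1}\Big\|z_j-\sum_{i<j}x_iz_i\Big\|.\tag{11}$$

Define $G_j:L^2(Q)\to\mathbb R^d$ by $G_j\pi=\mathbb E_Q[\pi(\tau)g_\tau(\bar\Theta_j)]$. Write $\|\cdot\|_{(1)}$ for the trace norm and $\|\cdot\|_{(2)}$ for the Hilbert–Schmidt norm. Regularity gives

$$\|G_j\|_{(2)}\le1,\qquad\|G_j-G_i\|_{(2)}\le|j-i|/M.$$

Moreover, $\mu_j=G_j\pi_j$, where $\pi_j(\tau)=\frac1B\sum_i\Pr(\text{rule }j\text{ takes task }i\mid\tau_i=\tau)\in[0,N]$.

*Case $q=1$.* Work in $L^2(Q)$, and set

$$\widehat b=\omega-dP/dQ,\qquad z_j(\tau)=-L_j(\ell_\tau),\qquad A_j=G_j^*G_j.$$

Then $\|z_j\|\le1$, $\|A_1\|_{(1)}\le1$ and $\|A_j-A_i\|_{(1)}\le2|j-i|/M$. Since $(A_j\pi_j)(\tau)=\langle g_\tau(\bar\Theta_j),\mu_j\rangle$, Eq. 9 gives $\|z_j-A_j\pi_j\|\le2I_4+8/M$.

*Case $q=2$.* Work in $\mathbb R^{K+1}\otimes\mathbb R^d$. Let $v_0=\nabla b(0)$, and let $v_k$ be the average of $\nabla b$ over the segment $[\Theta_{k-1},\Theta_k]$. Since $\|v_k-v_{k-1}\|\le2\eta$, the vector

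$$\widehat b=\big(v_0,\sqrt K(v_1-v_0),\dots,\sqrt K(v_K-v_{K-1})\big)$$

has squared norm at most 8. Let $\iota_k\in\mathbb R^{K+1}$ consist of a one, then $k$ entries $K^{-1/2}$, then zeros. Then $\langle\widehat b,\iota_k\otimes g\rangle=\langle v_k,g\rangle$, so we may take

$$z_j=\sum_k\alpha_k\,\iota_k\otimes g_{\Omega_k}(\Theta_{k-1}),\qquad A_j\pi=\iota_{t_j}\otimes G_j\pi.$$

We have $\|\iota_k\|\le\sqrt2$ and $\|\iota_k-\iota_l\|^2=|k-l|/K$. Consequently $\|z_j\|\le\sqrt2$, $\|A_1\|_{(2)}\le1$, and

$$\|A_j-A_i\|_{(2)}\le3\sqrt{|j-i|/M},\qquad\|z_j-A_j\pi_j\|\le M^{-1/2}+\sqrt2\,(I_4+2/M).$$

**[Assembling the results]** In both cases, **Lemma** B.4 applies on every trajectory, and $\mathbb E\|z_j-A_j\pi_j\|\le CM^{-1/q}$. Therefore

$$\sum_j\mathbb Er_j\le CM^{1-1/q}\log^4(2M).$$

Substituting into Eqs. 11, 10 and 8 gives $\mathbb ES(K)\le CTM^{-1/q}\log^4(2M)$. The theorem follows from $\varepsilon_q^{-q}/2\le M\le\sqrt K$. $\square$

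### B.3 Cost of hindsight (Proof of Proposition 5.3)

Let $\nu$ be the expected mean of the top $B$ of $N$ independent uniform signs. By Eq. 4, $N^{-2}\le\nu\le1$. Put $\rho=\nu/32$ and $\kappa=\nu\rho/8$. Let $\chi$ be the odd function with $\chi'(\Theta)=\kappa(|\Theta|-\rho T)_+$. For $(s,y)\in\{\pm1\}^2$, define

$$\ell_{(s,y)}(\Theta)=\tfrac12-\tfrac14\big(s\Theta+y\chi(\Theta)\big).$$

Let $Q$ be uniform, and let $P_u$ be $Q$ conditioned on $y=u$, for a uniform sign $u$. These instances lie in $\mathcal C_1$, and $h(\Theta)=\frac12+\frac14\chi(u\Theta)$.

Write $s_\Omega$ for the batch mean of $s$, and set

$$X=\frac\eta4\sum_kus_{\Omega_k},\qquad X^*=\frac\eta4\sum_k\max_\Omega us_\Omega.$$

Let $\Theta^\circ$ be the endpoint of a schedule attaining $X^*$. Since $0\le\chi'\le\kappa$ on $[-1,1]$, both $|u\Theta_K-X|$ and $|u\Theta^\circ-X^*|$ are at most $\kappa T/4$.

In the first $k_0=\lfloor\rho K\rfloor$ iterations, $\chi$ vanishes at every evaluated point. The observations are then independent of $u$. Hence the first $k_0$ terms of $X$ have non-positive sum with probability at least $1/2$. By Chebyshev's inequality, for $K\ge K_0$, with probability at least $3/4$ we have $X^*\ge\nu T/8=4\rho T$ and the first $k_0$ terms of $X^*$ sum to at least $\kappa T$.

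These events hold together with probability at least $1/4$. Each term of $X^*$ is at least the corresponding term of $X$, so in that case

$$u\Theta^\circ\ge3\rho T,\qquad u\Theta^\circ-u\Theta_K\ge\kappa T/2.$$

The function $\chi$ is non-decreasing, with $\chi'\ge\kappa\rho T$ beyond $2\rho T$. Since $\kappa\le\rho$, we get $R(K)\ge\kappa^2\rho T^2/8$ on this event. Thus $\mathbb ER(K)\ge cT^2$ for one of the two signs. $\square$

### B.4 Shared feedback (Proof of Proposition 5.4)

The scheduler maintains $\widehat w_k$ in the unit ball, starting from zero. In iteration $k$, let $g_1,\dots,g_N$ be the update directions at $\Theta_{k-1}$, ordered by decreasing $\langle\widehat w_k,g_i\rangle$. For $i>B$, put

$$\Delta_i=\langle\widehat w_k,g_B-g_i\rangle,\qquad p_i=\frac1{2N+\gamma\Delta_i},\qquad\gamma=K^{1/4}.$$

Choose $\{1,\dots,B-1,i\}$ with probability $p_i$. With the remaining probability, which is at least $1/2$, choose $\{1,\dots,B\}$. Task 1 is always chosen.

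Let $z_i=g_i-g_1$. For a chosen task $i$, let $y_i$ be its reward minus that of task 1, divided by $\eta$. With $\Pi$ the projection onto the unit ball, update

$$\widehat w_{k+1}=\Pi\Big(\widehat w_k+K^{-1/2}\sum_{i\in\Omega_k}\big(y_i-\langle\widehat w_k,z_i\rangle\big)z_i\Big).$$

**[Bounding the prediction error]** Put $w_k=\nabla h(\Theta_{k-1})$ and $e_i=\langle w_k-\widehat w_k,z_i\rangle$. Because the validation batch is common, $|y_i|\le2$. By smoothness, the conditional mean of $y_i$ is within $\eta$ of $\langle w_k,z_i\rangle$.

Let $E_k=\mathbb E\sum_{i\in\Omega_k}e_i^2$. Expanding the square and using $\|w_{k+1}-w_k\|\le\eta\le1/K$ gives

$$\mathbb E\|\widehat w_{k+1}-w_{k+1}\|^2\le\mathbb E\|\widehat w_k-w_k\|^2-2K^{-1/2}E_k+C/K.$$

Summing over $k$ yields $\sum_kE_k\le C\sqrt K$.

**[Bounding the regret]** For $j\le B<i$,

$$\langle w_k,g_i-g_j\rangle\le|e_i|-\Delta_i+|e_j|,\qquad\langle w_k,g_B-g_i\rangle\le\Delta_i+|e_i|+|e_B|.$$

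Every batch arises from $\{1,\dots,B\}$ by disjoint swaps. Hence the conditional mean of $\max_\Omega\langle w_k,g_\Omega-g_{\Omega_k}\rangle$ is at most

$$\sum_{i>B}(|e_i|-\Delta_i)_++\sum_{j\le B}|e_j|+\sum_{i>B}p_i(\Delta_i+|e_i|+|e_B|).$$

In the first sum, use

$$|e_i|\le\gamma p_ie_i^2+\frac1{4\gamma p_i}\le\gamma p_ie_i^2+\frac N\gamma+\Delta_i.$$

In the other sums, use $p_i\Delta_i\le1/\gamma$ and $|e|\le\gamma e^2+1/\gamma$. Each $j\le B$ is chosen with probability at least $1/2$, so the expectation of the whole expression is at most $C(\gamma E_k+1/\gamma)$. Linearization adds at most $\eta^2$ regret per iteration. Therefore

$$\mathbb ES(K)\le C\eta(\gamma\sqrt K+K/\gamma)+K\eta^2\le CTK^{-1/4}.\qquad\square$$

### B.5 Ancillary Lemmas

**Lemma B.1.** *If $J\eta_1\le1/4$, then $\Lambda$ is even and $2\pi$-periodic, $|\Lambda'|\le1$, $|\Lambda''|\le1$, and $\Lambda'(\psi)\ge\frac14\sin\psi$ on $[0,\pi]$.*

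**Proof.** The case $J=0$ is immediate. Otherwise, $\mathcal I$ is odd, commutes with shifts by $2\pi$, and maps $[0,\pi]$ onto itself. The chain rule and $J\eta_1/2\le1/8$ give

$$\tfrac78\le(\mathcal I^J)'\le e^{1/8},\qquad|(\mathcal I^J)''|\le e^{1/4}/8.$$

These imply the two upper bounds. On $[0,\pi]$, we have $\sin\mathcal I(\psi)\ge(1-\eta_1/2)\sin\psi$. Thus $\Lambda'(\psi)\ge\frac12(7/8)^2\sin\psi$. $\square$

**Lemma B.2** (Vovk–Azoury–Warmuth forecaster [14, 15]). *For pairs $(x_t,y_t)\in\mathbb R^d\times\mathbb R$, $t\le n$, and $\lambda>0$, put $\Sigma_t=\lambda\mathbf I+\sum_{i\le t}x_ix_i^\top$ and $\widehat y_t=x_t^\top\Sigma_t^{-1}\sum_{i<t}y_ix_i$. For every $u\in\mathbb R^d$,*

$$\sum_t(\widehat y_t-y_t)^2-\sum_t(\langle u,x_t\rangle-y_t)^2\le\lambda\|u\|^2+\sum_ty_t^2\,x_t^\top\Sigma_t^{-1}x_t.$$

*Moreover, $\sum_tx_t^\top\Sigma_t^{-1}x_t\le\log\det(\Sigma_n/\lambda)$.*

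**Lemma B.3.** *Let $F:\mathbb R^N\to\mathbb R$ be 1-Lipschitz. Let $(\Psi_{k,1},\dots,\Psi_{k,N})$, $k\le n$, be i.i.d. tuples of vectors of norm at most $\beta$. Put $F_k(v)=F(\langle v,\Psi_{k,1}\rangle,\dots,\langle v,\Psi_{k,N}\rangle)$. Then*

$$\mathbb E\sup_{\|v\|\le1}\Big|\frac1n\sum_kF_k(v)-\mathbb EF_1(v)\Big|\le4\sqrt2\,\beta\sqrt{N/n}.$$

**Proof.** Both one-sided suprema are non-negative, by taking $v=0$. By symmetrization, each has expectation at most $\frac2n\mathbb E\sup_v\sum_k\sigma_kF_k(v)$, with independent uniform signs. The vector-contraction inequality [21] gives

$$\mathbb E\sup_v\sum_k\sigma_kF_k(v)\le\sqrt2\,\mathbb E\sup_v\sum_{k,i}\sigma_{k,i}\langle v,\Psi_{k,i}\rangle\le\beta\sqrt{2Nn}.\qquad\square$$

**Lemma B.4.** *Let $q\in\{1,2\}$. Suppose operators $A_1,\dots,A_M$ between Hilbert spaces satisfy $\|A_1\|_{(q)}\le1$ and $\|A_j-A_i\|_{(q)}^q\le9|j-i|/M$. If $\|\pi_j\|\le N$ and $\|z_j\|\le2$, then the residuals in Eq. 11 satisfy*

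$$\sum_jr_j\le4\sum_j\|z_j-A_j\pi_j\|+CM^{1-1/q}\log^4(2M).$$

**Proof.** Put $m=\lceil\log_2M\rceil+1$ and $\delta_j=\|z_j-A_j\pi_j\|$. Consider the family consisting of $A_1$ and all dyadic increments $A_{1+(i+1)2^l}-A_{1+i2^l}$ with indices in $[M]$. By the binary expansion of $j-1$, each $A_j$ is a sum of at most $m$ members. The values $\|\cdot\|_{(q)}^q$ sum to at most $9$ on each level, and hence to at most $9m$ over the family.

Fix $\rho\in[M^{-1/q},2]$. Let $U$ be spanned by the left singular vectors of all members whose singular values exceed $\rho/(4Nm)$. Then

$$\dim U\le9m(4Nm/\rho)^q,\qquad\operatorname{dist}(A_j\pi_j,U)\le\rho/4.$$

Let $\mathcal J_\rho=\{j:4\delta_j\le\rho<r_j\}$. For $j\in\mathcal J_\rho$, we have $\operatorname{dist}(z_j,U)\le\rho/2$. With sums over the earlier indices $i\in\mathcal J_\rho$, we also have

$$z_j^\top\Big(\rho^2\mathbf I+\sum_iz_iz_i^\top\Big)^{-1}z_j=\min_x\Big\{\|x\|^2+\rho^{-2}\Big\|z_j-\sum_ix_iz_i\Big\|^2\Big\}\ge1.$$

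Indeed, either $\|x\|>1$, or the residual is at least $r_j>\rho$. The matrix determinant lemma and Hadamard's inequality now give

$$|\mathcal J_\rho|\log2\le\log\det\Big(\mathbf I+\rho^{-2}\sum_{j\in\mathcal J_\rho}z_jz_j^\top\Big)\le\dim U\cdot\log(1+4M^3)+\frac{|\mathcal J_\rho|}4.$$

For the second inequality, use an orthonormal basis adapted to $U$, and apply $\log(1+t)\le t$ on its complement. Since $\log2>1/4$, we obtain $|\mathcal J_\rho|\le Cm^{q+2}\rho^{-q}$. Finally, $r_j\le2$, so

$$\sum_j(r_j-4\delta_j)_+=\int_0^2|\mathcal J_\rho|\,d\rho\le M^{1-1/q}+Cm^{q+2}\int_{M^{-1/q}}^2\rho^{-q}\,d\rho\le CM^{1-1/q}m^4.\qquad\square$$
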